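\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\let\phi\varphi

\begin{document}

\title{\sc A Direct Proof of Uniqueness for Optimal Stopping Under Switching Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the discounted optimal stopping problem of Oliveira and Perkowski. The state is a possibly degenerate switching diffusion with locally Lipschitz coefficients, the switching rates depend continuously on the time since the last switch, and the payoffs are continuous and suitably integrable.

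We give a short proof of their uniqueness theorem: a viscosity solution of the HJB system that satisfies the boundary condition and a uniform integrability condition is the value function, and it determines an optimal stopping time. We impose these two conditions on the upper semicontinuous envelope of the solution. This changes nothing for continuous solutions, and for discontinuous ones we show that conditions on the solution alone do not suffice. The proof freezes the coefficients over short time steps. It uses no dynamic programming, no Markov property and no comparison theorem between viscosity solutions.
\end{abstract}

\section{Introduction}

In the theory of real options (see Dixit and Pindyck \cite{DP}), the decision to abandon a project is an optimal stopping problem. When the project depends on a subsidy whose level can change, the natural state process is a switching diffusion. Viscosity solutions have been applied to stopping problems for such processes by Pemy and Zhang \cite{PZ}, Liu \cite{Liu}, and Zhang and Zhang \cite{ZZ}. Oliveira and Perkowski \cite{OP} let the switching rates depend on the time spent in the current regime. Their main result, \cite[Theorem 4.1]{OP}, identifies a viscosity solution of the associated Hamilton--Jacobi--Bellman (HJB) system with the value function, under a boundary condition and a uniform integrability condition.

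Their proof follows {\O}ksendal and Reikvam \cite{OR}. It establishes a weak dynamic programming principle, deduces that several auxiliary value functions are viscosity solutions, and applies the comparison theorem of Ishii and Koike \cite{IK} on bounded sets. That theorem rests in turn on the maximum principle for semicontinuous functions, and thus on Jensen's lemma and Alexandrov's theorem (see Crandall, Ishii and Lions \cite{CIL}). Other routes are known for related problems. The stochastic Perron method of Bayraktar and S\^irbu \cite{BS} dispenses with dynamic programming, but takes comparison as a hypothesis. Dai and Menoukeu-Pamen \cite{DM} treat Feller processes with bounded payoffs by penalization, with test functions that form a core of the generator.

Our argument is closest to those that pass directly from a viscosity inequality to an inequality between expectations. This point of view goes back to Lions \cite{Lions}. \'Swi\k{e}ch \cite{Sw} carried it out by regularizing the solution and adding noise to the state equation. Recently, Park, Criens and Park \cite{PCP} obtained such an inequality, under a suitably chosen law, in a general nonlinear setting without comparison. We borrow the use of sup-convolutions from Jensen, Lions and Souganidis \cite{JLS}, Ishii \cite{Ishii} and \cite{Sw}, but we use no theorem from any of these works.

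In this work, we compare the sup-convolution of the solution with the Gaussian process obtained by freezing the coefficients. Expectations for that process are smooth, so they are admissible test functions, and the maximum principle of calculus gives a Dynkin inequality over one time step. The steps add up because Riemann sums converge to the It\^o integral. After that, the verification proceeds as it would for a smooth solution. Only the definition of viscosity solution and textbook stochastic calculus are needed.

One point in the statement requires care. In \cite{OP}, solutions may be discontinuous, and the boundary and integrability conditions are written for the solution $v$ itself. Read in that way the theorem is false (Example \ref{ex}). The proof in \cite{OP} tacitly takes $v$ to be continuous, since it uses $v$ as the continuous obstacle of \cite[Lemma 4.2]{OP}. We place the two conditions on the upper envelope of $v$. Our Theorem \ref{main} therefore contains the theorem of \cite{OP} for continuous $v$ and also covers discontinuous $v$. We do not discuss the separate one-dimensional result of \cite[Section 5]{OP}.

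Sections \ref{process} and \ref{problem} set up the process and the stopping problem, and Section \ref{hjb} proves the uniqueness theorem. Section \ref{value}, which is not needed for uniqueness, shows that the value function is a viscosity solution when it is locally bounded and the process is strong Markov.

\section{The stochastic process}\label{process}

The regime $\theta$ is a c\`adl\`ag process in $\Theta=\{1,\dots,k\}$ with jump times $\nu_1<\nu_2<\cdots$, and we put $\nu_0=0$. The age $\zeta$ of the regime grows at unit speed and returns to $0$ at each jump. The economic indicator $X$ takes values in an open set $D\subseteq\R^n$ and solves
\begin{equation}\label{sde}
dX_s=\alpha(X_s,\theta_s)\,ds+\sigma(X_s,\theta_s)\,dW_s .
\end{equation}
We write $Z=(X,\zeta,\theta)$, and $E_z$ for the expectation when $Z_0=z=(x,t,i)$.

\begin{assumption}\label{A1}
The functions $\alpha(\cdot,i)$ and $\sigma(\cdot,i)$ are locally Lipschitz. For each initial condition, $Z$ is adapted to a filtration $(\cF_s)$ satisfying the usual conditions, $W$ is an $m$-dimensional $(\cF_s)$-Brownian motion, and $X$ stays in $D$. The jumps of $\theta$ into $j$ have $(\cF_s)$-intensity $\lambda_{\theta_{s-},j}(\zeta_{s-})$, where the functions $\lambda_{i,j}:[0,\infty)\to[0,\infty)$ are continuous and $\lambda_{i,i}=0$.
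\end{assumption}

This covers the model of \cite{OP}, which is specified by the hazard rates $\lambda_i=\sum_j\lambda_{i,j}$ and by transition probabilities $p_{i,j}$ with $\lambda_{i,j}=p_{i,j}\lambda_i$. Define
\[
(Qw)(x,t,i)=\sum_{j\ne i}\lambda_{i,j}(t)\big(w(x,0,j)-w(x,t,i)\big).
\]
On a bounded time interval the intensities are bounded, so the number of jumps is integrable. For bounded Borel $w$ and bounded stopping times $\tau_0\le\tau_1$, the defining property of an intensity (see Br\'emaud \cite[Chapter II]{Br}) gives
\begin{equation}\label{comp}
E_z\sum_{\tau_0<\nu_l\le\tau_1}\big(w(Z_{\nu_l})-w(Z_{\nu_l-})\big)=E_z\int_{\tau_0}^{\tau_1}(Qw)(Z_s)\,ds .
\end{equation}
The same holds with a bounded predictable weight on both sides.

\begin{lemma}\label{qlc}
If stopping times $\tau_N$ increase to $\tau$, then $Z_{\tau_N}\to Z_\tau$ almost surely on $\{\tau<\infty\}$.
\end{lemma}

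\begin{proof}
Fix $a>0$. The expected number of jumps in $(\tau_N\wedge a,\tau\wedge a]$ is at most a constant times $E_z[\tau\wedge a-\tau_N\wedge a]$, which tends to $0$. Hence, almost surely on $\{\tau\le a\}$, either $\tau_N=\tau$ for large $N$ or $Z$ does not jump at $\tau$.
\end{proof}

\section{Optimal stopping problem}\label{problem}

Let $I\subseteq D$ be open, and let $\partial I$ be its boundary in $D$. Put
\[
U=I\times[0,\infty),\qquad \cO=U\times\Theta,\qquad
\partial\cO=\partial I\times[0,\infty)\times\Theta,\qquad \overline\cO=\cO\cup\partial\cO .
\]
Let $T=\inf\{s\ge0:X_s\notin I\}$, and let $\cS$ be the set of stopping times $\tau\le T$. The running payoff $\Pi$, the abandonment cost $h$ and the interest rate $r$ are functions on $D\times\Theta$, which we also regard as functions of $z$. With $\rho_s=\int_0^sr(Z_a)\,da$, the expected outcome and the value function on $\overline\cO$ are
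\[
J(z,\tau)=E_z\Big[\int_0^\tau e^{-\rho_s}\Pi(Z_s)\,ds-e^{-\rho_\tau}h(Z_\tau)1_{\{\tau<\infty\}}\Big],
\qquad V^*(z)=\sup_{\tau\in\cS}J(z,\tau).
\]
We keep the hypotheses of \cite[Section 3]{OP} on these data.

\begin{assumption}\label{A2}
The functions $\Pi,h,r$ are continuous and $\inf r>0$. For each initial condition, $E_z\int_0^Te^{-\rho_s}\Pi^+(Z_s)\,ds<\infty$ and the family $\{h(Z_\tau)1_{\{\tau<\infty\}}\}_{\tau\in\cS}$ is uniformly integrable.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are in force from now on. Clearly $V^*\ge-h$, with equality on $\partial\cO$.

\begin{lemma}\label{left}
If bounded stopping times $\tau_N$ increase to $\tau\in\cS$, then $J(z,\tau_N)\to J(z,\tau)$.
\end{lemma}

\begin{proof}
For the integral term, apply monotone convergence to $\Pi^+$ and to $\Pi^-$. The terminal terms are uniformly integrable. On $\{\tau<\infty\}$ they converge by Lemma \ref{qlc}. On $\{\tau=\infty\}$ they tend to $0$ in probability, because $e^{-\rho_{\tau_N}}\to0$ and $h(Z_{\tau_N})$ is bounded in $L^1$.
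\end{proof}

To localize, we fix open sets $I_N$ with union $I$ and with compact closures $\overline I_N\subset I_{N+1}$, and we put
\[
K_N=\overline I_N\times[0,2N],\qquad T_N=N\wedge\inf\{s\ge0:X_s\notin I_N\}.
\]
Then $T_N\uparrow T$. Given $z=(x,t,i)\in\cO$, we call $N$ \emph{large} if $x\in I_N$ and $t\le N$. In that case $Z_s\in K_N\times\Theta$ for all $s\le T_N$.

\section{HJB equations}\label{hjb}

Let $d=n+1$. In regime $i$, the pair $(X,\zeta)$ is a diffusion in $\R^d$ with drift $\beta=(\alpha(\cdot,i),1)$ and with diffusion coefficient $\Sigma$, obtained by appending a row of zeros to $\sigma(\cdot,i)$. Its generator, with the coefficients frozen at $p\in U$, is
\[
\cA_i^p\phi(y)=\beta(p)\cdot\nabla\phi(y)+\tfrac12\operatorname{Tr}\big[\Sigma\Sigma^{\top}(p)\nabla^2\phi(y)\big].
\]
Writing $\cA_i\phi(p)=\cA_i^p\phi(p)$, the system of HJB equations is
\begin{equation}\label{HJB}
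\min\big\{-\cA_iv-Qv+rv-\Pi,\ v+h\big\}=0\quad\text{in }\cO .
\end{equation}
We denote by $\overline v$ and $\underline v$ the upper and lower semicontinuous envelopes of a function $v$ on its domain.

\begin{defi}
A function $v$, locally bounded on $\cO$, is a \emph{viscosity subsolution} of \eqref{HJB} if
\[
\min\big\{-\cA_i\psi(q)-(Q\overline v-r\overline v+\Pi)(q,i),\ (\overline v+h)(q,i)\big\}\le0
\]
whenever $\psi\in C^2(U)$ and $\overline v(\cdot,i)-\psi$ has a local maximum at $q\in U$. It is a \emph{viscosity supersolution} if the opposite inequality holds for $\underline v$ at the local minima of $\underline v(\cdot,i)-\psi$. It is a \emph{viscosity solution} if it is both.
\end{defi}

As in \cite[Definition 4.2]{OP}, extrema are relative to $U$, and points of age $0$ are included.

\subsection{Frozen coefficients}

In this subsection we fix a regime and omit it from the notation. The first lemma takes the place of It\^o's formula.

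\begin{lemma}\label{frozen}
Let $K\subset U$ be compact, $\Gamma\subseteq K$, $\gamma\in C(K)$ and $C\ge0$. Let $w\in C(\R^d)$ have at most quadratic growth and tend to $-\infty$ at infinity. Suppose that
\begin{equation}\label{fr}
\cA^p\phi(y)+\gamma(p)+C|y-p|^2\ge0\quad\text{for all }p\in\Gamma
\end{equation}
whenever $\phi\in C^2(\R^d)$ and $w-\phi$ has a global maximum at $y$. Let $\tau_0\le\tau_1$ be bounded stopping times, and let $Y$ be a $K$-valued solution of $dY=\beta(Y)\,ds+\Sigma(Y)\,dW$ on $[\tau_0,\tau_1]$ that lies in $\Gamma$ on $[\tau_0,\tau_1)$. Then
\[
E\Big[w(Y_{\tau_1})-w(Y_{\tau_0})+\int_{\tau_0}^{\tau_1}\gamma(Y_s)\,ds\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
\textbf{One step:} Fix $p\in\Gamma$ and $\delta>0$, and put $G_s=\beta(p)s+\Sigma(p)W_s$ and $\ell(y)=\gamma(p)+C|y-p|^2$. We claim that
\begin{equation}\label{step}
w(y)\le E\Big[w(y+G_\delta)+\int_0^\delta\ell(y+G_s)\,ds\Big]\quad\text{for all }y\in\R^d .
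\end{equation}
Let $\chi\ge w$ be smooth and constant outside a compact set. On $[0,\delta]\times\R^d$, the function
\[
\phi(s,y)=E\Big[\chi(y+G_s)+\int_0^s\ell(y+G_a)\,da\Big]
\]
is bounded below, is of class $C^{1,2}$, and solves $\partial_s\phi=\cA^p\phi+\ell$. For $\epsilon>0$, the function $w(y)-\phi(s,y)-\epsilon s$ attains its maximum. At a maximum point with $s>0$ we would have $\partial_s\phi\le-\epsilon$, whereas \eqref{fr} gives $\partial_s\phi\ge0$. So the maximum is attained at $s=0$, where it is at most $0$. Letting $\epsilon\to0$ gives $w\le\phi(\delta,\cdot)$. Now choose $\chi$ between $w\vee(-j)$ and $w\vee(-j)+1/j$, and let $j\to\infty$. Dominated convergence gives \eqref{step}.

\textbf{Summing the steps:} After a shift of time we may assume that $\tau_0=0$. Put $[s]=\delta\lfloor s/\delta\rfloor$ and $\tau^\delta=\delta\lceil\tau_1/\delta\rceil$, and consider the Riemann sums
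\[
Y^\delta_s=Y_0+\int_0^{s\wedge\tau^\delta}\beta(Y_{[a]})\,da+\int_0^{s\wedge\tau^\delta}\Sigma(Y_{[a]})\,dW_a .
\]
On the event $\{j\delta<\tau_1\}$, apply \eqref{step} conditionally on $\cF_{j\delta}$, with $p=Y_{j\delta}$ and $y=Y^\delta_{j\delta}$. Summing over $j$, we get
\[
E\,w(Y_0)\le E\Big[w(Y^\delta_{\tau^\delta})+\int_0^{\tau^\delta}\big(\gamma(Y_{[s]})+C|Y^\delta_s-Y_{[s]}|^2\big)\,ds\Big].
\]
As $\delta\to0$, the integrands defining $Y^\delta$ converge boundedly, so $E\sup_s|Y^\delta_s-Y_{s\wedge\tau_1}|^2\to0$ by Doob's inequality and It\^o's isometry. The term containing $C$ therefore vanishes in the limit. The other terms converge because $\gamma$ and $w$ are continuous and $w$ has at most quadratic growth.
\end{proof}

We will apply the lemma to a sup-convolution. For $u$ bounded and upper semicontinuous on a compact set $K\subset U$, and for $\kappa\ge1$, put
\begin{equation}\label{supconv}
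u^\kappa(y)=\max_{q\in K}\big\{u(q)-\kappa|q-y|^2\big\},\qquad y\in\R^d .
\end{equation}
This function is continuous and behaves like $-\kappa|y|^2$ at infinity. On $K$ we have $u\le u^\kappa\le\max u$, and $u^\kappa\to u$ pointwise as $\kappa\to\infty$, since the maximizers tend to $y$.

The next lemma turns a test function for $u^\kappa$ into one for $u$. Let $L$ be a Lipschitz constant on $K$ for $\beta$ and for $\Sigma$ (in the Frobenius norm), valid in all regimes.

\begin{lemma}\label{transfer}
Suppose that $\phi\in C^2(\R^d)$ and that $u^\kappa-\phi$ has a global maximum at $y$. Let $q$ be a maximizer in \eqref{supconv}. Then
\begin{equation}\label{crude}
\nabla\phi(y)=2\kappa(q-y),\qquad \nabla^2\phi(y)\ge-2\kappa\,\mathrm{Id}.
\end{equation}
Moreover, there is $\psi\in C^2(\R^d)$ such that $u-\psi$ attains its maximum over $K$ at $q$, and
\begin{equation}\label{fine}
\cA\psi(q)\le\cA^p\phi(y)+(1+6L^2)\,\kappa\big(|q-y|^2+|y-p|^2\big)\quad\text{for all }p\in K .
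\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi(q',y')=u(q')-\kappa|q'-y'|^2-\phi(y')$ on $K\times\R^d$ is maximal at $(q,y)$. Varying $y'$ gives \eqref{crude}. Let $H=\nabla^2\phi(y)$. For each $\xi\in\R^d$, the quadratic function $\xi'\mapsto4\kappa|\xi-\xi'|^2+\xi'\cdot H\xi'$ is then strictly convex, and it is minimal at $B\xi$, where $B=4\kappa(H+4\kappa\,\mathrm{Id})^{-1}$. Define
\[
\psi(q+\xi)=\kappa|q+\xi-y-B\xi|^2+\phi(y+B\xi).
\]
Then $(u-\psi)(q+\xi)=\Phi(q+\xi,y+B\xi)$ is maximal at $\xi=0$. Also $\nabla\psi(q)=\nabla\phi(y)$ by \eqref{crude}, and for all $\xi,\xi'$,
\[
\xi\cdot\nabla^2\psi(q)\xi=2\kappa|\xi-B\xi|^2+B\xi\cdot HB\xi\le4\kappa|\xi-\xi'|^2+\xi'\cdot H\xi' .
\]
Take for $\xi$ and $\xi'$ corresponding columns of $\Sigma(q)$ and $\Sigma(p)$, and sum over the columns. Together with the drift terms, this gives
\[
\cA\psi(q)-\cA^p\phi(y)\le2\kappa L|q-p||q-y|+2\kappa L^2|q-p|^2\le\kappa|q-y|^2+3\kappa L^2|q-p|^2 .
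\]
Since $|q-p|^2\le2|q-y|^2+2|y-p|^2$, inequality \eqref{fine} follows.
\end{proof}

\subsection{A Dynkin inequality}

We now combine the two lemmas and take the jumps and the discounting into account.

\begin{prop}\label{dynkin}
Let $u,f,g$ be functions on $\cO$, with $u$ locally bounded and upper semicontinuous, $f$ continuous, and $g$ continuous or identically $-\infty$. Put $F=Qu-ru+f$, and suppose that
\begin{equation}\label{hyp}
\cA_i\psi(q)+F(q,i)\ge0
\end{equation}
whenever $\psi\in C^2(U)$ and $u(\cdot,i)-\psi$ has a local maximum at a point $q\in U$ with $u(q,i)>g(q,i)$. Fix $z\in\cO$, a large $N$ and $\eta>0$, and let $u^\kappa$ be the sup-convolution over $K=K_{N+1}$, taken in each regime.

There are continuous functions $f_\kappa$, converging to $f$ boundedly and pointwise on $K\times\Theta$, such that for all sufficiently large $\kappa$,
\begin{equation}\label{D1}
u(z)\le E_z\Big[\int_0^\tau e^{-\rho_s}f_\kappa(Z_s)\,ds+e^{-\rho_\tau}u^\kappa(Z_\tau)\Big]
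\end{equation}
for every stopping time $\tau\le T_N$ with $u^\kappa(Z_s)\ge g(Z_s)+\eta$ on $[0,\tau)$. In particular, if $\tau\le T_N$ and $u(Z_s)\ge g(Z_s)+\eta$ on $[0,\tau)$, then
\begin{equation}\label{D2}
u(z)\le E_z\Big[\int_0^\tau e^{-\rho_s}f(Z_s)\,ds+e^{-\rho_\tau}u(Z_\tau)\Big].
\end{equation}
\end{prop}

\begin{proof}
Choose $c\ge2+6L^2$ such that $c\ge r+\lambda_i$ on $K\times\Theta$. Then
\[
F+cu=f+\sum_{j\ne i}\lambda_{i,j}(t)\,u(x,0,j)+(c-r-\lambda_i)\,u
\]
is bounded and upper semicontinuous there. Define
\[
\gamma=(F+cu)^\kappa-cu^\kappa+1/\kappa,\qquad f_\kappa=\gamma-Qu^\kappa+ru^\kappa .
\]
As $\kappa\to\infty$, we have $\gamma\to F$ and hence $f_\kappa\to f$, boundedly and pointwise on $K\times\Theta$.

\textbf{Within a regime:} Fix a regime. We check \eqref{fr} for $w=u^\kappa$ and
\[
\Gamma=\{p\in K_N:u^\kappa(p)\ge g(p)+\eta\}.
\]
By uniform continuity there is $R\in(0,\kappa^{-1/2}]$ such that, for $p\in K$ and $|y-p|\le R$,
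\begin{equation}\label{R}
u^\kappa(y)\ge u^\kappa(p)-\eta/2,\qquad \gamma(y)+c\kappa|y-p|^2\le\gamma(p)+1/\kappa .
\end{equation}
Let $p\in\Gamma$, and let $\phi,y,q,\psi$ be as in Lemma \ref{transfer}. By \eqref{crude}, we have $\cA^p\phi(y)+\gamma(p)\ge-C_1(1+|y-p|)$, with $C_1\ge0$ independent of $p,y,\phi$. So \eqref{fr} holds with $C=C_1(1+R)/R^2$ if $|y-p|>R$.

Suppose instead that $|y-p|\le R$. Comparing $q$ with $p$ in \eqref{supconv} gives $\kappa|q-y|^2\le2\sup_K|u|+1$, so $|q-p|=O(\kappa^{-1/2})$ uniformly. Hence, for all sufficiently large $\kappa$, the set $K$ is a neighborhood of $q$ in $U$, and $u(q)>g(q)$. Indeed, if $g$ is finite, then
\[
u(q)\ge u^\kappa(y)\ge g(p)+\eta/2>g(q).
\]
Thus \eqref{hyp} applies to $\psi$ at $q$. Since $\kappa|q-y|^2=u(q)-u^\kappa(y)$, we also have
\[
F(q)+(c-1)\kappa|q-y|^2=(F+cu)(q)-\kappa|q-y|^2-cu^\kappa(y)\le\gamma(y)-1/\kappa .
\]
Combining this with \eqref{hyp}, \eqref{fine} and \eqref{R}, we obtain
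\[
0\le\cA\psi(q)+F(q)\le\cA^p\phi(y)+\gamma(y)-1/\kappa+c\kappa|y-p|^2\le\cA^p\phi(y)+\gamma(p).
\]
So \eqref{fr} holds in both cases.

\textbf{Jumps and discounting:} Let $\tau_0\le\tau_1\le\tau$ be stopping times, and put $\mu_l=(\nu_l\vee\tau_0)\wedge\tau_1$. The regime is constant on $[\mu_l,\mu_{l+1})$. For each $i$, apply Lemma \ref{frozen} to $Y_s=(X_s,\zeta_{\mu_l}+s-\mu_l)$ on $[\mu_l,\mu_{l+1}]$, replacing $\mu_{l+1}$ by $\mu_l$ on the event $\{\theta_{\mu_l}\ne i\}$. We may sum over $i$ and $l$, because the number of jumps is integrable. The increments add up to $u^\kappa(Z_{\tau_1})-u^\kappa(Z_{\tau_0})$ minus the jumps of $u^\kappa(Z)$ in $(\tau_0,\tau_1]$. By \eqref{comp}, it follows that $E_z[M_{\tau_1}-M_{\tau_0}]\ge0$, where
\[
M_s=u^\kappa(Z_{s\wedge\tau})+\int_0^{s\wedge\tau}(\gamma-Qu^\kappa)(Z_a)\,da .
\]
So $M$ is a bounded c\`adl\`ag submartingale, and integration by parts gives
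\[
0\le E_z\int_0^\tau e^{-\rho_s}\,dM_s
=E_z\Big[\int_0^\tau e^{-\rho_s}f_\kappa(Z_s)\,ds+e^{-\rho_\tau}u^\kappa(Z_\tau)\Big]-u^\kappa(z).
\]
Since $u^\kappa\ge u$, this proves \eqref{D1}, and \eqref{D2} follows by dominated convergence.
\end{proof}

\subsection{The uniqueness result}

One half of the theorem needs no further condition.

\begin{prop}\label{super}
Every viscosity supersolution $v$ of \eqref{HJB} satisfies $\underline v\ge V^*$ on $\cO$.
\end{prop}

\begin{proof}
Given $(p,i)\in\cO$, let $q_\kappa$ minimize $\underline v(\cdot,i)+\kappa|\cdot-p|^2$ over a compact neighborhood of $p$ in $U$. Then $q_\kappa\to p$, so for large $\kappa$ the supersolution property gives $\underline v(p,i)\ge\underline v(q_\kappa,i)\ge-h(q_\kappa,i)$. Hence $\underline v\ge-h$.

Now apply \eqref{D2} with $u=-\underline v$, $f=-\Pi$ and $g=-\infty$. For $\tau\in\cS$ and large $N$, it yields $\underline v(z)\ge J(z,\tau\wedge T_N)$. The right-hand side tends to $J(z,\tau)$ by Lemma \ref{left}.
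\end{proof}

For the other half, it is not enough to impose the boundary condition and uniform integrability on the values of a discontinuous solution.

\begin{example}\label{ex}
Let $X$ be a Brownian motion in $D=\R$, let $\theta$ be an independent two-state chain with unit rates, and let $r=1/2$ and $\Pi=h=0$. Then $V^*=0$, and both $0$ and $\cosh x$ are classical solutions of \eqref{HJB}.
\begin{itemize}
\item[(a)] Let $I=(-1,1)$. Put $v=\cosh x$ on $\cO$ and $v=0$ on $\partial\cO$.
\item[(b)] Let $I=\R$. Put $v=\cosh x$ if $(x,t)\in\mathbb Q^2$, and $v=0$ otherwise. Then $\overline v=\cosh x$ and $\underline v=0$. Given $\theta$, the age is rational at only countably many times $s>0$, and at these times $X_s$ is almost surely irrational. So almost surely $v(Z_s)=0$ for all $s>0$.
\end{itemize}
In both cases the assumptions of \cite{OP} hold, $v$ is a viscosity solution, $v=-h$ on $\partial\cO$, and $\{v(Z_\tau)1_{\{\tau<\infty\}}\}_{\tau\in\cS}$ is uniformly integrable. Yet $v\ne V^*$.
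\end{example}

We therefore state the conditions for $\overline v$. In Example \ref{ex}, case (a) violates only \eqref{BC} and case (b) violates only \eqref{UI}. For $v$ continuous on $\overline\cO$, they are exactly the conditions of \cite[Theorem 4.1]{OP}.

\begin{teo}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $v:\overline\cO\to\R$ be a viscosity solution of \eqref{HJB} such that
\begin{gather}
v=\overline v=-h\quad\text{on }\partial\cO,\label{BC}\\
\{\overline v(Z_\tau)1_{\{\tau<\infty\}}\}_{\tau\in\cS}\ \text{ is uniformly integrable for each initial condition.}\label{UI}
\end{gather}
Then $v$ is continuous and $v=V^*$. In particular, $v$ is the only such solution. Moreover, the exit time $\tau_v$ of $Z$ from $\{z\in\cO:v(z)>-h(z)\}$ is an optimal stopping time.
\end{teo}

\begin{proof}
On $\partial\cO$ we have $v=-h=V^*$ and $\tau_v=T=0$, so we fix $z\in\cO$. By Proposition \ref{super}, $\overline v\ge\underline v\ge V^*\ge-h$ on $\cO$. We first note that
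\[
\epsilon_N:=E_z\big[e^{-\rho_{T_N}}(\overline v+h)(Z_{T_N})\big]\longrightarrow0 .
\]
Indeed, these random variables are nonnegative and uniformly integrable. On $\{T<\infty\}$ they tend to $0$ by Lemma \ref{qlc}, upper semicontinuity and \eqref{BC}. On $\{T=\infty\}$ they tend to $0$ in probability, as in Lemma \ref{left}.

\textbf{The value:} Since $v$ is a subsolution, Proposition \ref{dynkin} applies with $u=\overline v$, $f=\Pi$ and $g=-h$. Take
\[
\tau=T_N\wedge\inf\{s\le T_N:(u^\kappa+h)(Z_s)<\eta\}.
\]
By right-continuity, $(u^\kappa+h)(Z_\tau)\le\eta$ on $\{\tau<T_N\}$. Hence \eqref{D1} gives
\[
\overline v(z)\le J(z,\tau)+\eta+E_z\big[e^{-\rho_{T_N}}(u^\kappa+h)(Z_{T_N})\big]+E_z\int_0^{T_N}|f_\kappa-\Pi|(Z_s)\,ds .
\]
Bound $J(z,\tau)$ by $V^*(z)$ and let $\kappa\to\infty$, to get $\overline v(z)\le V^*(z)+\eta+\epsilon_N$. Letting $\eta\to0$ and $N\to\infty$, we conclude that $\overline v\le V^*\le\underline v$ on $\cO$. So $v=V^*$, and $v$ is continuous on $\cO$. Continuity at $\partial\cO$ follows from $v\ge-h$ and \eqref{BC}.

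\textbf{The optimal time:} The stopping times
\[
\tau_N=T_N\wedge\inf\{s\le T_N:(v+h)(Z_s)<1/N\}
\]
increase to a limit $\tau_\infty\le\tau_v\le T$. If $\tau_\infty<T$, then $\tau_N<T_N$ eventually, so $(v+h)(Z_{\tau_N})\le1/N$, and Lemma \ref{qlc} gives $(v+h)(Z_{\tau_\infty})=0$. Thus $\tau_\infty=\tau_v$ almost surely. Inequality \eqref{D2} with $\eta=1/N$ yields
\[
v(z)\le J(z,\tau_N)+1/N+\epsilon_N .
\]
By Lemma \ref{left}, $V^*(z)=v(z)\le J(z,\tau_v)$.
\end{proof}

\section{The value function}\label{value}

For completeness, we also recover the viscosity property of $V^*$ \cite[Proposition 4.3]{OP}. The notion of viscosity solution presupposes local boundedness. This is asserted for $V^*$ without proof in \cite{OP}, and we state it as a hypothesis. Thanks to Proposition \ref{super}, only one dynamic programming inequality is needed. The other is replaced by the bump construction of Perron's method (see \cite[Section 4]{CIL}).

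\begin{prop}\label{exist}
Suppose, in addition to Assumptions \ref{A1} and \ref{A2}, that $Z$ is a strong Markov process relative to $(\cF_s)$ with Borel transition function, as in the model of \cite{OP}. If $V^*$ is locally bounded on $\cO$, then it is a viscosity solution of \eqref{HJB}.
\end{prop}

\begin{proof}
Let $V_{N,j}$ be the value when we allow only the times $\tau\wedge T_N$ with $\tau$ taking values in $2^{-j}\mathbb N_0$. This is a Markovian problem with finitely many dates and bounded rewards. Backward induction (see \cite[Chapter I]{PS}) shows that $V_{N,j}$ is Borel, and it provides one measurable stopping rule that is optimal for every initial condition. Rounding stopping times up shows that $V_{N,j}\uparrow\sup_{\tau\le T_N}J(\cdot,\tau)$ as $j\to\infty$, and this limit increases to $V^*$ by Lemma \ref{left}.

Let $\delta$ be a stopping time with $\delta\le T_{N'}$ for some $N'$. It is admissible to wait until $\delta$ and then follow the above rule. Since $V_{N,j}\ge-h$, the strong Markov property and monotone convergence give
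\begin{equation}\label{half}
V^*(z)\ge E_z\Big[\int_0^\delta e^{-\rho_s}\Pi(Z_s)\,ds+e^{-\rho_\delta}V^*(Z_\delta)\Big].
\end{equation}
Fix $(p,i)\in\cO$. For $\psi\in C^2(U)$ and a function $w$ on $\cO$, put
\[
\cH[\psi,w](x,t)=\cA_i\psi(x,t)-\big(r(x,i)+\lambda_i(t)\big)\psi(x,t)+\sum_{j\ne i}\lambda_{i,j}(t)\,w(x,0,j)+\Pi(x,i).
\]

\textbf{Supersolution property:} We have $\underline V^*\ge-h$ because $h$ is continuous. Suppose that $\psi\le\underline V^*(\cdot,i)$ near $p$, with equality at $p$, and that $\cH[\psi,\underline V^*](p)>0$. By lower semicontinuity, there are $\epsilon>0$ and a compact neighborhood $K$ of $p$ in $U$ on which $\cH[\psi,\underline V^*]\ge\epsilon$ and $\psi\le\underline V^*(\cdot,i)$. Choose $p_l\to p$ with $V^*(p_l,i)\to\psi(p)$, and let
\[
\delta=1\wedge\nu_1\wedge\inf\{s\ge0:(X_s,\zeta_s)\notin K\}.
\]
In \eqref{half}, bound $V^*(Z_\delta)$ from below using $\psi$ in regime $i$ and $\underline V^*$ in the other regimes. It\^o's formula before $\nu_1$, and \eqref{comp} for the jump at $\nu_1$, give
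\[
V^*(p_l,i)-\psi(p_l)\ge\epsilon\,E_{(p_l,i)}\int_0^\delta e^{-\rho_s}\,ds .
\]
The left-hand side tends to $0$. But $\beta,\Sigma,\lambda_i$ and $r$ are bounded on $K$, so there is $s_0>0$ such that $\delta\ge s_0$ with probability at least $1/2$ for all large $l$, and the right-hand side stays away from $0$. This is a contradiction.

\textbf{Subsolution property:} Suppose that $\psi\ge\overline V^*(\cdot,i)$ near $p$, with equality at $p$, and that $\psi(p)>-h(p,i)$ and $\cH[\psi,\overline V^*](p)<0$. Put $\psi_\epsilon=\psi+|\cdot-p|^4-\epsilon$. By upper semicontinuity we can choose $R>0$ and $0<\epsilon<R^4$ such that $K=\{y\in U:|y-p|\le R\}$ is compact and, on $K$,
\[
\psi\ge\overline V^*(\cdot,i),\qquad\psi_\epsilon>-h(\cdot,i),\qquad\cH[\psi_\epsilon,\overline V^*]<0 .
\]
Let $w=\underline V^*\wedge\psi_\epsilon$ on $K\times\{i\}$, and $w=\underline V^*$ elsewhere. Since $w=\underline V^*$ wherever $|y-p|^4\ge\epsilon$, the function $w$ is lower semicontinuous. Also $-h\le w\le\underline V^*$.

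We claim that $w$ is a supersolution. Let $w(\cdot,j)-\phi$ have a local minimum at $q$. If $w=\underline V^*$ at $(q,j)$, then $\underline V^*(\cdot,j)-\phi$ also has a local minimum at $q$ and $Qw\le Q\underline V^*$ at $(q,j)$, so the required inequality follows from the one for $\underline V^*$. Otherwise $j=i$ and $\psi_\epsilon-\phi$ has a local minimum at $q$. Then $\cA_i\phi(q)\le\cA_i\psi_\epsilon(q)$, also at age $0$, where $\partial_t(\psi_\epsilon-\phi)(q)\ge0$. The required inequality now follows from $\cH[\psi_\epsilon,w]\le\cH[\psi_\epsilon,\overline V^*]<0$.

Proposition \ref{super} gives $V^*\le w\le\psi_\epsilon$ on $K\times\{i\}$. Hence $\overline V^*(p,i)\le\psi(p)-\epsilon$, a contradiction.
\end{proof}

For a strong Markov process, Theorem \ref{main} and Proposition \ref{exist} show that \eqref{HJB} has a viscosity solution satisfying \eqref{BC} and \eqref{UI} if and only if $V^*$ is continuous on $\overline\cO$ and satisfies \eqref{UI}. In that case $V^*$ is the only one. Contrary to \cite[Proposition 3.1]{OP}, condition \eqref{UI} for $V^*$ does not follow from the standing assumptions. If we take $\Pi=x^2$ in the setting of Example \ref{ex}(b), then $V^*=2x^2+4$, and $E_zV^*(Z_s)\to\infty$ as $s\to\infty$.

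\end{document}
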